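# MINIMAX ESTIMATION OF DYADICALLY SELF-SIMILAR FRACTAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, in Gaussian noise, of a square-integrable function on $[0,N]$ that solves a refinement equation $f(x)=\sum_{k=0}^N c_kf(2x-k)$ with unknown coefficients. For fixed $N\ge3$ and $n$ noisy dyadic cell averages, the minimax mean square error of the fitted values has exact order $n^{-1}\ln\ln n$. No smoothness and no bound on the norm are assumed. For complex-valued functions the risk is asymptotic to $(N-1)\sigma^2n^{-1}\ln\ln n$. For real-valued functions the constant lies between $N-2$ and $2(N-1)$. The order is the same for point values of continuous real solutions if $N\ge21$. In the white noise model, any Besov smoothness $s>0$ gives the parametric rate, and $\ln(1/s)$ takes the place of $\ln\ln n$ as $s\to0$. The results for averages and white noise also hold for functions whose dyadic zooms span at most $r$ dimensions modulo constants, with $r^2+1$ in place of $N-1$.

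*Mathematics Subject Classification:* Primary 62G05, 62C20; Secondary 28A80, 37D35, 42C40.

*Key Words and Phrases:* self-similar fractal estimator, refinement equation, exact asymptotic minimax risk, iterated logarithm, transfer operator.

## 1. INTRODUCTION

Dechevsky and Ramsay (1999, Section 7) proposed to denoise a fractal curve by exploiting the functional equation

$$f(x)=\sum_{k=0}^N c_kf(2x-k),\tag{1}$$

with the mask $(c_k)$ estimated together with the curve. They expected such a *self-similar fractal estimator* to work even when the graph is as rough as the noise. They also suggested versions for non-stationary equations and for systems of equations. They gave no bound on the risk.

We determine how much this prior information is worth. On a ball of the Besov space $B^s_{2\infty}$, the minimax quadratic risk is of order $n^{-2s/(2s+1)}$ (Donoho and Johnstone (1998)), and the exponent vanishes as $s\to0$. For solutions of (1) with fixed $N\ge3$, observed through cell averages in Gaussian noise, the risk turns out to be of order

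$$\frac{\sigma^2}{n}\,\ln\min(\log_2 n,\,1/s)$$

whenever the minimum is large. Thus smoothness leaves the exponent and enters only through a logarithm. Assuming no smoothness at all costs a factor $\ln\ln n$, and this factor cannot be removed. For planar curves, that is, complex-valued functions, we find the exact constant.

Section 2 discusses earlier work and Section 3 fixes the models. Section 4 treats least squares, Section 5 the minimax risk, and Section 6 examples and extensions. The proofs are in Appendix A. Appendix B lists what remains open, including the exact constant in the real case.

## 2. DENOISING OF FRACTALS

Wang (1997) and Gloter and Hoffmann (2010) estimate fractal and multifractal functions by wavelet shrinkage. Their assumptions concern regularity, and the resulting rates are nonparametric. Self-similarity itself is used algorithmically by Ghazel, Freeman and Vrscay (2003). We know of no earlier minimax result for (1).

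The closest statistical problem is Nemirovski's, in which the signal obeys an unknown linear recurrence in time. Ostrovskii (2024) determines its risk up to logarithmic factors, and there a factor $\ln n$ is necessary. Equation (1) is a recurrence across scales, of which only about $\log_2n$ are observed. An iterated logarithm of different origin occurs for monotone step functions (Gao, Han and Zhang (2020)).

Complexity bounds of the form "number of parameters times logarithm of the degree" are familiar; see Khavari and Rabusseau (2021) for tensor networks and Zhang and Kileel (2023) for polynomial images. The covering bound of the latter contains the logarithm of the ambient dimension, which here is $\ln n$. We need a bound without that term and with the exact power of the degree. The matching lower bound comes from masks near the boundary of square integrability.

## 3. SELF-SIMILAR FUNCTIONS, DESIGNS, FUNCTION SPACES

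Scalars are real or complex. We consider two classes $\mathcal C$, each with an interval $I$ and an index $d$.

* $\mathcal S_N$, $N\ge2$, consists of all $f\in L_2(\mathbf R)$ that are supported in $I=[0,N]$ and satisfy (1) for some mask. Here $d=N-1$.
* $\mathcal V_r$, $r\ge1$, consists of all $f\in L_2(I)$, $I=[0,1]$, whose zooms $f(2^{-j}(x+k))$, $j\ge0$, $0\le k<2^j$, span a space of dimension at most $r$ modulo constants. Here $d=r^2+1$.

Both classes are closed under multiplication by scalars. The norm is that of $L_2(I,dx/|I|)$. Let $P_jf$ be the step function of the averages of $f$ over dyadic cells of length $2^{-j}$. Put $Q_j=P_{j+1}-P_j$ and $P_\infty f=f$. For $0\le s<1/2$ let

$$\mathcal C^s=\{f\in\mathcal C:\ \|Q_jf\|=O(2^{-js})\}.$$

Thus $\mathcal C^0=\mathcal C$, and $\mathcal C^s=\mathcal C\cap B^s_{2\infty}$ for $s>0$. No radius is prescribed.

There are three designs.

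* **(A)** We observe the $n=|I|2^J$ values of $P_Jf$, $J\ge1$, with independent additive errors $\epsilon_i$.
* **(P)** The same, with $P_jf(x)$ redefined as $f(2^{-j}\lfloor2^jx\rfloor)$. This design is used only for the continuous members of $\mathcal S_N$, with $s=0$.
* **(W)** We observe $f$ in white noise, with variance $\sigma^2/n$ in each orthonormal coordinate. Here $J=\infty$ and $s>0$.

Unless stated otherwise, the errors are centred Gaussian with $E|\epsilon_i|^2=\sigma^2$, and the noise is circular in the complex case. The normalized minimax risk and the *effective number of levels* are

$$\rho=\frac n{\sigma^2}\inf_{\hat f}\sup_{f\in\mathcal C^s}E\|\hat f-P_Jf\|^2,\qquad \Lambda=\min(J,1/s).$$

We record three standard identities. Let $f\in\mathcal S_N$, $c(z)=\sum c_kz^k$ and $m=c/2$. Let $a_j(z)$ be the polynomial whose coefficients are the values of $P_jf$, and put $v=a_0$. By (1), $a_{j+1}(z)=c(z^{2^j})a_j(z)$. Hence, for both meanings of $P_j$,

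$$a_j(z)=v(z)\prod_{i<j}c(z^{2^i}),\qquad\deg v\le N-1.\tag{2}$$

Given a second solution $f'$, define the transfer operator on the unit circle $\mathbf T$ (cf. Eirola (1992), Villemoes (1992)) by

$$Lu(z)=\sum_{w^2=z}m(w)\overline{m'(w)}u(w).$$

It preserves the space $\mathcal T_N$ of trigonometric polynomials of degree at most $N$. For cell averages, (2) and Parseval's identity give, with normalized measure on $\mathbf T$,

$$\langle P_jf,P_jf'\rangle=N^{-1}\int_{\mathbf T}L^j(v\overline{v'}).\tag{3}$$

For $f\in\mathcal V_r$, represent the two zoom maps, modulo constants and divided by $\sqrt2$, by $r\times r$ matrices $B_0,B_1$. The Haar coefficient of $f$ on the cell with binary address $w_1\dots w_j$ is then $b^TB_{w_j}\cdots B_{w_1}e$ for some vectors $b,e$. Hence

$$\langle Q_jf,Q_jf'\rangle=b^T\Phi^j(ee'^*)\,\overline{b'},\qquad\Phi(X)=B_0XB_0'^*+B_1XB_1'^*.\tag{4}$$

Conversely, such coefficients define a member of $\mathcal V_r$ whenever $\Phi$, with $B'=B$, has spectral radius less than 1.

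## 4. THE SELF-SIMILAR FRACTAL ESTIMATOR

For finite $J$, let $\tilde f$ be a measurably chosen point of the closure of $P_J\mathcal C^s$ nearest to the data. For $\mathcal S_N$ and $s=0$ this is least squares under the constraint (1), with no tuning parameter.

**Theorem 1.** *(Oracle inequality.) Consider design (A) or (P). Let the errors be independent, with $E\exp\mathrm{Re}(a\epsilon_i)\le\exp(\sigma^2|a|^2/2)$ for all scalars $a$. Then, for any regression function $f$, self-similar or not,*

$$\big(E\|\tilde f-P_Jf\|^2\big)^{1/2}\le\inf_{g\in\mathcal C^s}\|P_J(g-f)\|+C\sigma\sqrt{\frac{d\,\ln(2\min(J,d/s))}{n}},$$

*where $C$ is an absolute constant.*

The proof rests on two lemmas. Let $\mathcal N(X,\delta)$, $0<\delta\le1$, be the least number of $\delta$-balls that cover $\{x/\|x\|:x\in X,\ x\ne0\}$. The first lemma uses the rank inequality of Welch (1974); for a related use of tensor powers see Barvinok (2002).

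**Lemma 1.** *Let $X$ be a subset of a complex Hilbert space, $d\ge1$ an integer and $K\ge2$. Assume that for every integer $y\ge1$ the tensors $x^{\otimes dy}$, $x\in X$, span a space of dimension at most $(Ky^4)^d$. Then $\mathcal N(X,\delta)\le K^d(C\delta^{-1}\ln K)^{Cd}$, with $C$ absolute.*

**Lemma 2.** *In any of the three designs, fix $g\in\mathcal C^s$ and let $X=\{P_J(f-g):f\in\mathcal C^s\}$. Then*

$$\ln\mathcal N(X,\delta)\le Cd\ln\frac{2\min(J,d/s)}\delta,\qquad \mathcal N(X,\delta)\le\Lambda^d\big(C'\delta^{-1}\ln2\Lambda\big)^{C'},$$

*where $C$ is absolute and $C'$ depends only on $\mathcal C$.*

## 5. THE MINIMAX RISK

**Theorem 2.** *(Asymptotic minimax risk.) Fix $\mathcal C=\mathcal S_N$ or $\mathcal V_r$, consider design (A) or (W), and let $\Lambda\to\infty$. In the complex case,*

$$\rho=(d+o(1))\ln\Lambda.$$

*In the real case, $(d-1-o(1))\ln\Lambda\le\rho\le(2d+o(1))\ln\Lambda$.*

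**Corollary 1.** *(The two extreme regimes.) Let the scalars be complex. In design (A) with $s=0$, the minimax risk is asymptotic to $d\sigma^2n^{-1}\ln\ln n$. In design (W) it equals $\rho(s)\sigma^2/n$, where $\rho(s)$ is finite, does not depend on $n$ or $\sigma$, and satisfies $\rho(s)\sim d\ln(1/s)$ as $s\to0$.*

The next lemma explains the constant. Near a point where square integrability is lost, inner products of self-similar functions behave like $1/(1-\lambda(t,t'))$. This kernel has the same local geometry as the kernel $1/(1-\langle t,t'\rangle)$ of the unit ball in $\mathbf C^d$.

**Lemma 3.** *(A critical family.) For each complex class $\mathcal C$ there exist a polydisc $D\subset\mathbf C^d$ with real centre $t^*$, constants $c,C>0$ and $\vartheta<1$, and a function $\lambda(t,t')$ on $D\times D$. This function is holomorphic in $t$, satisfies $\lambda(t',t)=\overline{\lambda(t,t')}$ and $\lambda(t^*,t^*)=1$, and has the following properties.*

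*(a) $\mathrm{Re}\,\partial\lambda/\partial t_1\ge c$.*

*(b) $|\lambda(t,t')|^2\le\lambda(t,t)\lambda(t',t')\exp(-c\sum_{i\ge2}|t_i-t_i'|^2)$. For $\mathcal S_N$ the sum may include $i=1$.*

*(c) Whenever $\lambda(t,t)<1$, there is $f_t\in\mathcal C$, real for real $t$, with $\|P_0f_t\|\le C$. Uniformly in such $t,t'$,*

$$\langle Q_jf_t,Q_jf_{t'}\rangle=\gamma(t,t')\lambda(t,t')^j+O(\vartheta^j),\qquad|\gamma|\le C,\quad\gamma(t,t)\ge c.$$

These functions need not be continuous. The iterated logarithm nevertheless persists for point values of continuous curves.

**Theorem 3.** *(Continuous curves.) Fix $N\ge21$ and restrict $\mathcal S_N$ to its continuous real members. In each of the three designs, $\rho\asymp\ln\Lambda$ as $\Lambda\to\infty$. In particular, in design (P) the minimax risk has exact order $\sigma^2n^{-1}\ln\ln n$, and $\tilde f$ attains this order.*

**Remark 1.** The least favourable curves in the proof of Theorem 3 are perturbations of a hat function. Each contains a small, slowly damped Weierstrass-type series whose phase is hard to identify.

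## 6. EXAMPLES AND EXTENSIONS

**Example 1.** Compactly supported scaling functions, such as the cardinal B-splines and those of Daubechies (1992), belong to some $\mathcal S_N$.

**Example 2.** The Lévy curve belongs to $\mathcal V_1$. The Koch curve, the Takagi function and the affine fractal interpolation functions of Barnsley (1986) with nodes $0,\frac12,1$ belong to $\mathcal V_2$. The classes $\mathcal V_r$ also contain the restrictions of multiwavelets to unit intervals. They are the univariate form of the weighted automata used for image coding by Culik and Kari (1993).

**Extension: linear estimators.** The vectors $P_Jf$, $f\in\mathcal S_N$, span a space of only polylogarithmic dimension. Even so, linear estimators cannot attain the minimax order.

**Corollary 2.** *For fixed $N$, in design (A) with $s=0$, the smallest maximal risk of a linear estimator on $\mathcal S_N$ has exact order $\sigma^2n^{-1}(\ln n)^{N-1}$.*

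**Extension: non-stationary schemes.** Replace (1) by $f=f_0$ and $f_j(x)=\sum_{k=0}^Nc_k^{(j)}f_{j+1}(2x-k)$, where all $f_j\in L_2$ are supported in $[0,N]$.

**Corollary 3.** *For fixed $N$, in design (A), the minimax risk on this class has exact order $\sigma^2n^{-1}\ln n\,\ln\ln n$, and least squares attains this order.*

## APPENDIX A: PROOFS AND DETAILS

**Proof of Lemma 1.** Let $x_1,\dots,x_M$ be normalized elements of $X$ with $|\langle x_i,x_j\rangle|^2\le1-\delta^2$ for $i\ne j$. Put $k=dy$ and $h=(Ky^4)^d$. The Gram matrix $G$ of the $x_i^{\otimes k}$ has rank at most $h$, so

$$M^2=(\mathrm{tr}\,G)^2\le h\,\mathrm{tr}\,G^2\le h(M+M^2e^{-k\delta^2}).$$

For $y=\lceil C_1\delta^{-4}\ln K\rceil$ with $C_1$ large, $he^{-k\delta^2}\le1/2$. Hence $M\le2h$.

Take a maximal such family. Every normalized element of $X$ is within $\delta$ of the unit disc in one of the lines $\mathbf Cx_i$. Each disc is covered by $(3/\delta)^2$ balls of radius $\delta$. Replacing $\delta$ by $\delta/2$ completes the proof. $\square$

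**Proof of Lemma 2.** It suffices to treat complex scalars. We first bound the dimension spanned by the tensors $(P_K(f-g))^{\otimes k}$, $k=dy$, at a finite level $K$.

*Step 1: the class $\mathcal S_N$.* We show that the mask lies in one of at most $2N$ hyperplanes (cf. Protasov (2000)).

Let $f\ne0$. Its Fourier transform is entire and satisfies $\hat f(2\xi)=m(e^{-i\xi})\hat f(\xi)$. The first nonzero Taylor coefficient at 0 gives $m(1)=2^\nu\ge1$. For an integer $l\ne0$ we have $\hat f(2^j2\pi l)=m(1)^j\hat f(2\pi l)$, so $\hat f(2\pi l)=0$ by the Riemann–Lebesgue lemma.

The zeros of $\hat f$ do not accumulate at 0. Therefore, for every odd $l$ there is $j\ge1$ with $m(e^{-2\pi il/2^j})=0$. A primitive $2^j$-th root of unity serves a proportion $2^{1-j}$ of the odd integers, and $m$ has at most $N$ zeros. So $m$ vanishes at a root of unity of some order $2^j\le2N$, which proves the claim.

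Each hyperplane has dimension $d+1$, and so does the space of polynomials $v$. By (2), the tensor is a sum of terms of bidegree $(iK,i)$ in $(c,v)$, $0\le i\le k$. The span therefore has dimension at most

$$2N(k+1)\binom{kK+d}{d}\binom{k+d}{d}\le(CKy^3)^d.\tag{A1}$$

*Step 2: the class $\mathcal V_r$.* The tensor is a polynomial of degree at most $kK$ in the $2r^2\le2d$ entries of $B$. It has degree at most $2k$ in $b$, $e$ and the mean of $f$, which make up $2r+1\le2d$ variables. This gives the bound $(CK^2y^4)^d$, with $C$ absolute.

For the sharp power of $K$, we show that finitely many varieties of dimension at most $d$ meet every similarity class of pairs (cf. Kac (1983)).

Consider the triples $(B_0,B_1,Z)$ in which $Z$ commutes with both $B_i$. Fix the Jordan type of $Z$, with $l$ distinct eigenvalues of multiplicities $r_i$ and a centralizer of dimension $z\le\sum r_i^2$. These triples have dimension

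$$(r^2-z+l)+2z\le r^2+\sum(r_i^2+1)\le2r^2+1.$$

Thus the pairs whose commutant has dimension $a$ form a set of dimension at most $2r^2+1-a$. Their orbits have dimension $r^2-a$, and hence codimension at most $d$ in each irreducible component. A subvariety of complementary dimension, transversal to an orbit at a smooth point, meets all orbits in a Zariski open invariant subset. Remove that subset and use induction on the dimension.

Polynomials of degree at most $kK$, restricted to these varieties, span $O((kK)^d)$ dimensions. This gives the bound $(C'Ky^3)^d$.

*Step 3: truncation for $s>0$.* Put $E_j=\|Q_j(f-g)\|^2$. By (3) or (4) and the Cayley–Hamilton theorem, $E_j$ satisfies a linear recurrence of order at most $p=20d$. Since $E_j=O(4^{-sj})$, the roots $z_1,z_2,\dots$ of its minimal recurrence polynomial have modulus at most $4^{-s}$.

Reduce $z^j$ modulo this polynomial by Newton's interpolation formula. The coefficient of $\prod_{l\le i}(z-z_l)$ has modulus at most $\binom ji4^{-s(j-i)}$. It follows that, for $j\ge1$,

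$$E_j\le p(4j)^p4^{-sj}\max_{l<p}E_l\le p(3p/s)^p2^{-sj}\max_{l<p}E_l.$$

For $K=\lceil Cds^{-1}\ln(d/(s\delta))\rceil$ we obtain $\sum_{j\ge K}E_j\le\delta^2\|P_K(f-g)\|^2$. If $J>K$, the normalizations of $P_J(f-g)$ and $P_K(f-g)$ are then within $2\delta$ of each other.

Both assertions follow from Lemma 1 at level $\min(J,K)$, or at level $J$ if $s=0$. $\square$

**Proof of Theorem 1.** Fix $g\in\mathcal C^s$ and let $X$ be as in Lemma 2. Regard the errors as a step function $\epsilon$, and let $Z$ be the supremum of $|\langle\epsilon,x\rangle|/\|x\|$ over nonzero $x\in X$. Put $a=\|\tilde f-P_Jf\|$ and $b=\|P_J(g-f)\|$.

The definition of $\tilde f$ gives $a^2\le b^2+2Z(a+b)$, so $a\le b+2Z$. By Dudley's inequality,

$$(EZ^2)^{1/2}\le C\sigma n^{-1/2}\int_0^1\sqrt{\ln2\mathcal N(X,\delta)}\,d\delta.$$

Now apply the first bound of Lemma 2. $\square$

From here on, constants may depend on the class.

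**Proof of Lemma 3.** Put $\ell=\ln\lambda$ and $h=t-t'$. Then

$$\ell(t,t)+\ell(t',t')-2\mathrm{Re}\,\ell(t,t')=\int_0^1\!\!\int_0^1\sum_{i,j}\frac{\partial^2\ell}{\partial t_i\partial\bar t_j'}(t'+ah,t'+bh)\,h_i\bar h_j\,da\,db.\tag{A2}$$

For (b) it therefore suffices to examine this Hermitian form at $t^*$. We shrink $D$ whenever necessary.

*The class $\mathcal V_r$.* The construction uses the parametrization of quantum Markov chains modulo conjugation (cf. Guţă and Kiukas (2015)).

Start from $A_0=\mathrm{diag}(1,\dots,r)$ and the matrix $A_1$ whose entries all equal 1. By Vandermonde's determinant, the products $A_0^iA_1^kA_0^j$ of length $2r-1$ span all matrices. So a power of $\Phi$ maps nonzero positive semidefinite matrices to positive definite ones. The Perron–Frobenius theorem for this cone gives a simple, strictly dominant eigenvalue, with positive definite eigenvectors for $\Phi$ and its adjoint. After a scaling and a real similarity,

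$$\sum A_i^TA_i=\mathrm{Id},\qquad\sum A_iRA_i^T=R>0,\qquad\mathrm{tr}\,R=1.$$

Let $t_2,\dots,t_d$ be coordinates, in a real basis, on the $r^2$-dimensional space of pairs $H$ with $\sum A_i^TH_i=0$. Put $B_i=t_1(A_i+H_i)$ and $t^*=(1,0,\dots,0)$. Let $\lambda(t,t')$ be the dominant eigenvalue of $\Phi$, and $R_{H,H'}$ its eigenvector of trace 1. Taking traces gives

$$\lambda(t,t')=t_1\bar t_1'\Big(1+\sum_i\mathrm{tr}(H_iR_{H,H'}H_i'^*)\Big).$$

This proves (a). The variable $t_1$ drops out of (A2). At $t^*$ the form equals $\sum\mathrm{tr}(H_iRH_i^*)$, which is positive definite, and (b) follows. Finally, take $f_t$ with mean zero and with $b=e$ a real unit vector. Then (4) gives (c), with $\gamma(t^*,t^*)=e^TRe>0$.

*The class $\mathcal S_N$. Step 1: the eigenvalue.* Take

$$m_t(z)=\frac{1+z}2\,q_t(z),\qquad q_t(z)=\prod_{i=1}^d\frac{1-t_iz}{1-t_i},\qquad Mu(z)=\frac14\sum_{w^2=z}q_t(w)\overline{q_{t'}(w)}u(w).$$

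We use the following facts (Parry and Pollicott (1990), Chapters 2–4; Przytycki and Urbański (2010), Chapter 5). Let $\phi$ be a real Hölder function on $\mathbf T$.

* The operator $u\mapsto\sum_{w^2=z}e^{\phi(w)}u(w)$ on Hölder functions has a simple eigenvalue $e^{\mathcal P(\phi)}$ with a positive eigenfunction. The rest of its spectrum lies in a smaller disc.
* $\mathcal P$ extends analytically to nearby complex functions, and $\mathcal P'(\phi)\psi=\int\psi\,d\mu$ for a probability measure $\mu$ of full support.
* For real Hölder $\psi$, $\mathcal P''(\phi)[\psi,\psi]\ge0$. Equality holds only if $\psi=\mathrm{const}+\chi(z^2)-\chi(z)$ with $\chi$ bounded and measurable.

Let $\lambda(t,t')$ be the dominant eigenvalue of $M$. Its eigenfunction $\lim\lambda^{-j}M^j1$ belongs to $\mathcal T_{N-1}$.

Consider the path $t=a(1,1/2,\dots,1/d)$, $0\le a<1$. At $a=0$ we have $\lambda(t,t)=1/2$. Jensen's inequality, applied to $\int M^j1$, gives $\lambda(t,t)\ge q_t(0)^2/2$, which tends to infinity as $a\to1$. Choose $t^*$ on this path with $\lambda(t^*,t^*)=1$.

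At $t^*$ the function

$$\frac{\partial\ln q_t(z)}{\partial t_1}=\frac1{1-t_1}-\frac z{1-t_1z}$$

has positive real part for $z\ne1$. Integration against $\mu$ proves (a).

*Step 2: strict positivity.* At $t^*$ the form in (A2) equals

$$\mathcal P''[\mathrm{Re}\,\psi,\mathrm{Re}\,\psi]+\mathcal P''[\mathrm{Im}\,\psi,\mathrm{Im}\,\psi],\qquad\psi=\sum h_i\,\frac{\partial\ln q_t}{\partial t_i}.$$

If it vanishes, then $\psi=\mathrm{const}+\chi(z^2)-\chi(z)$. The Fourier coefficients then telescope, so that $\sum_{j\ge0}\hat\psi(2^jk)=0$ for odd $k>0$. Since $\hat\psi(k)=-\sum h_i(t_i^*)^{k-1}$ for $k\ge1$, this reads

$$\sum_i\frac{h_i}{t_i^*}\sum_{j\ge0}(t_i^*)^{2^jk}=0.$$

The $t_i^*$ are distinct points of $(0,1)$. As $k\to\infty$, the largest $t_i^*$ with $h_i\ne0$ would dominate the sum. Hence $h=0$, and (b) holds in all $d$ variables.

*Step 3: the spectrum of $L$.* We have $L(|1-z|^2u)=|1-z|^2Mu$. The quotient of $\mathcal T_N$ by $|1-z|^2\mathcal T_{N-1}$ is described by the value and the derivative at $z=1$. On it, $L$ is triangular with eigenvalues $1$ and $1/2$, and $Lu(1)=u(1)$.

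Let $\Pi$ be the rank-two spectral projection of $L$ for the eigenvalues $1$ and $\lambda$. Since $(L-\lambda)(L-1)\Pi=0$, there is $\vartheta<1$ such that, uniformly on $D\times D$,

$$L^{j+1}-L^j=\lambda^j(L-1)\Pi+O(\vartheta^j).\tag{A3}$$

We claim that, at $(t^*,t^*)$,

$$\int(L-1)\Pi u=\gamma_0\,u(1),\qquad\gamma_0\ne0.\tag{A4}$$

On the invariant subspace $\{u(1)=0\}$ the eigenvalue 1 is simple. Its eigenvector is $|1-z|^2F$, where $F>0$ and $MF=F$. Hence $(L-1)\Pi u=\mathrm{const}\cdot u(1)|1-z|^2F$.

Suppose that the constant is zero. Then $u_0=\Pi1=\lim L^j1$ is nonnegative, is fixed by $L$, and has $u_0(1)=1$. The function $G=u_0/(|1-z|^2F)$ tends to infinity at 1, so it attains a minimum on $\mathbf T\setminus\{1\}$. For $z\ne1$, the equation $Lu_0=u_0$ expresses $G(z)$ as an average, with positive weights, of the values of $G$ at the two square roots of $z$. The minimum is therefore attained at all iterated square roots of a minimum point. These accumulate at 1, a contradiction. This proves (A4).

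*Step 4: the functions.* The product $\hat f_t(\xi)=\prod_{j\ge1}m_t(e^{-i\xi/2^j})$ defines a distributional solution of (1) supported in $[0,N]$. By (A3) with $t'=t$,

$$\int_{|\xi|\le2^j\pi}|\hat f_t|^2\le C\int_{\mathbf T}L^j1\le C\Big(1+\sum_{i<j}\lambda(t,t)^i\Big).$$

If $\lambda(t,t)<1$, it follows that $f_t\in L_2$. The right side is also at most $C(1+j)$, uniformly in such $t$. The Fourier transform of the indicator of a unit interval is $O(1/|\xi|)$. Plancherel's identity and the Cauchy–Schwarz inequality on dyadic shells now show that $v_t$ is uniformly bounded and holomorphic in $t$. Moreover, $v_t(1)=\hat f_t(0)=1$.

Formulae (3) and (A3) give the expansion in (c), with $\gamma=N^{-1}\int(L-1)\Pi(v_t\overline{v_{t'}})$. By (A4) and continuity, $c\le|\gamma|\le C$ when $D$ is small. We may assume that $|\lambda|>\vartheta$. Then $\gamma(t,t)=\lim\lambda(t,t)^{-j}\|Q_jf_t\|^2$ is positive. $\square$

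**Proof of Theorem 2.** Rescale so that $\sigma^2/n=1$, and regard the observation space as a real Hilbert space. The noise variance per real coordinate is $\nu=1$ in the real case and $\nu=1/2$ in the complex case. Write $\theta=P_Jf$.

*Upper bound.* We first localize $\theta$ and then use a progressive mixture (Barron (1987); for the identity below cf. Verdú (2010)).

With an independent Brownian bridge, the observation can be extended to a process $Y_u=u\theta+\sqrt\nu\,W_u$, $0\le u\le1$. By Jensen's inequality, averaging over this randomization does not increase the risk.

Let $S$ be a maximal 1-separated subset of $P_J\mathcal C^s$. For $x\in S$ and $R\ge1$,

$$\#\{x'\in S:\|x'-x\|\le R\}\le\Lambda^d(CR\ln\Lambda)^C.\tag{A5}$$

Indeed, cover the directions of $x'-x$ by Lemma 2 with $\delta=1/(8R)$, and the lengths by intervals of size $1/4$. Each resulting cell contains at most one point of $S$.

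Choose $x_0\in S$ with $\|x_0-\theta\|\le1$. Put $\alpha=1/\ln\Lambda$ and $R=(\ln\Lambda)^2$. Let $\tilde x$ maximize $\langle x,Y_\alpha\rangle-\alpha\|x\|^2/2$ over $S$. A point at distance $a\ge4$ from $x_0$ beats $x_0$ with probability at most $e^{-\alpha a^2/32}$. By (A5) and a union bound, $\tilde x$ exists almost surely and

$$E\big[\|\tilde x-x_0\|^2;\ \|\tilde x-x_0\|>R\big]=o(1),\tag{A6}$$

uniformly in $\theta$.

Let $S'$ consist of the points of $S$ within $R$ of $\tilde x$. Let $\mu_u$ be the posterior mean, under the uniform prior on $S'$, given $Y_{\alpha+u}-Y_\alpha$. Define

$$\hat\theta=\frac1{1-\alpha}\int_0^{1-\alpha}\mu_u\,du,\qquad Z_u=\frac1{\#S'}\sum_{x\in S'}\exp\Big(\frac{\langle x-\theta,W_{\alpha+u}-W_\alpha\rangle}{\sqrt\nu}-\frac{u\|x-\theta\|^2}{2\nu}\Big).$$

Condition on $Y_\alpha$. If $x_0\in S'$, Itô's formula for $\ln Z_u$ gives

$$E\int_0^{1-\alpha}\|\mu_u-\theta\|^2du=-2\nu E\ln Z_{1-\alpha}\le2\nu\ln\#S'+1.$$

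In the last step only the term $x=x_0$ was kept. If $x_0\notin S'$, then $\|\hat\theta-\theta\|\le2\|\tilde x-x_0\|+1$, and (A6) applies. By convexity and (A5),

$$\rho\le2\nu d\ln\Lambda+O(\ln\ln\Lambda).$$

*Lower bound. Step 1: nearly orthogonal curves.* In the real case use only real $t$, and assume $d\ge2$, since otherwise there is nothing to prove. Let

$$\Sigma=\{t\in D:\ 2/\Lambda\le1-\lambda(t,t)\le4/\Lambda\},\qquad\delta=\Lambda^{-1}\ln\Lambda.$$

By Lemma 3(a), $\Sigma$ has volume at least $c/\Lambda$. Let $t\in\Sigma$. Then $\lambda(t,t)\le4^{-s}$, so $f_t\in\mathcal C^s$ by (c). Since $J\ge\Lambda$, part (c) also gives $\|P_Jf_t\|^2\ge c\Lambda$.

Fix $t'\in\Sigma$ and consider the $t\in\Sigma$ with $|1-\lambda(t,t')|\le\delta$. By (b), $|t_i-t_i'|\le C\sqrt\delta$ for $i\ge2$. When these coordinates are fixed, (a) confines $t_1$ to a set of diameter $C\delta$. The volume of these $t$ is thus at most $C\delta^{d+1}$ in the complex case and $C\delta^{(d+1)/2}$ in the real case.

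A maximal subset of $\Sigma$ with $|1-\lambda(t,t')|>\delta$ for distinct points therefore has $M$ elements, where

$$M\ge\Lambda^{d-o(1)}\ \text{(complex case)},\qquad M\ge\Lambda^{(d-1)/2-o(1)}\ \text{(real case)}.\tag{A7}$$

Summing the geometric series in (c) gives $|\langle P_Jf_t,P_Jf_{t'}\rangle|\le C/\delta$ for distinct points. The normalized curves $x_1,\dots,x_M$ thus have mutual inner products $O(1/\ln\Lambda)$.

*Step 2: the Bayes risk.* Fix $0<\varepsilon<1$. Let $\theta=ax_\iota$, with $\iota$ uniform on $\{1,\dots,M\}$ and $a^2=(1-\varepsilon)2\nu\ln M$. Let $l_i$ be the likelihood ratio of $ax_i$ to 0, and $\bar l$ the average of the $l_i$. The posterior weights are $p_i=l_i/(M\bar l)$.

Under the joint law, $\ln l_\iota=(1-\varepsilon+o_P(1))\ln M$ and $\Pr(\bar l\le u)\le u$. Hence $p_\iota\to0$ in probability, and $E\sum p_i^2=Ep_\iota\to0$. The Bayes risk equals

$$a^2\Big(1-E\Big\|\sum p_ix_i\Big\|^2\Big)=a^2(1-o(1)).$$

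Insert (A7) and let $\varepsilon\to0$. $\square$

**Proof of Corollary 1.** In design (A), $\ln J\sim\ln\ln n$. In design (W), $\rho$ does not depend on $\sigma^2/n$, because the class is a cone. It is finite for every $s>0$, because it is finite for small $s$ and the classes decrease with $s$. $\square$

**Proof of Theorem 3.** The upper bounds follow from Theorems 1 and 2. For the lower bound we perturb a mask that has a cycle in the sense of Cohen (1990).

*Step 1: the masks.* Let $\eta=\Lambda^{-1/2}$ and $\kappa=K_0\eta$. The constant $K_0\ge1$ is fixed below, and $\Lambda$ is then taken large. In particular, $\kappa\le\sqrt\eta$. Put $\omega=e^{-2\pi i/7}$.

For $0\le\tau\le\sqrt\eta$, let $p$ be the real polynomial of degree at most 7 with

$$p(1)=1,\quad p'(1)=0,\quad p(\omega)=p(\omega^2)=p(\omega^4)=(1-\kappa)e^{i\tau}.$$

Its values at the other three nontrivial seventh roots of unity are the conjugate ones. The coefficients of $p-1$ are $O(\sqrt\eta)$. Define

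$$m_*(z)=\Big(\frac{1+z^7}2\Big)^2,\qquad m=m_*p+\eta\,(1+z)^2(1-z)(1-z^7),$$

and $\hat f_\tau(\xi)=\prod_{j\ge1}m(e^{-i\xi/2^j})$. The degree of $m$ is at most 21.

On $\mathbf T$ put

$$A=\tfrac17(1+z+\dots+z^6),\quad U=1-|A|^2,\quad\Delta=|1-z^7|^2,\quad\beta=|m_*|,\quad V=\Delta+\kappa U.$$

Then $U\asymp|1-z|^2$ and $U|A|^2\le C\Delta$. Below, $z=w^2$, sums run over the two square roots $w$, and omitted arguments are $z$. Direct computation gives

$$\sum\beta(w)=1,\quad\sum\beta(w)^2=1-\frac\Delta8,\quad\beta(w)\Delta(w)=\frac\Delta4,\quad\sum\beta(w)|A(w)|^2=|A|^2.\tag{A8}$$

The trigonometric polynomial $|p(w)|^2-1+(2\kappa-\kappa^2)U(w^2)$ has coefficients $O(\sqrt\eta)$. It vanishes at all seventh roots of unity, and doubly at 1. Its modulus is therefore at most $C\sqrt\eta\,|1-w^7||1-w|$. Using $|p|\le(1+|p|^2)/2$ and $|1\pm w^7|\le7|1\pm w|$, we obtain

$$|m(w)|\le\beta(w)\Big(1-\frac{\kappa U}2\Big)+C\sqrt{\eta\Delta U}+C\eta U\le\beta(w)\Big(1-\frac{\kappa U}2\Big)+\frac V{80}.$$

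Here $C$ does not depend on $K_0$, and the last inequality holds once $K_0$ is large. By (A8) and $U^2\ge U-C\Delta$, it follows for large $\Lambda$ that

$$\sum|m(w)|(U+\Delta)(w)\le\Big(1-\frac{\kappa U}2\Big)\Big(U+\frac\Delta2\Big)+\frac V8\le\Big(1-\frac\kappa4\Big)(U+\Delta),\tag{A9}$$

$$\sum|m(w)|^2\le1-V/16.\tag{A10}$$

*Step 2: continuity.* On $[-\pi,\pi]$ the functions $\hat f_\tau$ are uniformly bounded. Also, $U(e^{-i\xi})\ge c$ for $\pi/2\le|\xi|\le\pi$. Iterating (A9) gives

$$\int_{2^{j-1}\pi\le|\xi|\le2^j\pi}|\hat f_\tau|\le C\int_{|\xi|\le2^j\pi}(U+\Delta)(e^{-i\xi/2^j})\prod_{l=1}^j|m(e^{-i\xi/2^l})|\,d\xi\le C(1-\kappa/4)^j.$$

Thus $f_\tau$ is a continuous member of $\mathcal S_N$. By Fourier inversion, for both meanings of $P_j$,

$$\|f_\tau-P_jf_\tau\|_\infty\le C\kappa^{-1}(1-\kappa/4)^j.$$

Since $s\le1/\Lambda$, we have $f_\tau\in\mathcal S_N^s$. Since $J\ge\Lambda$, we have $\|f_\tau-P_Jf_\tau\|=o(\sqrt\eta)$.

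*Step 3: the diameter.* The mask $m_*$ generates the hat function $g$ with $\hat g(\xi)=((1-e^{-7i\xi})/(7i\xi))^2$. It satisfies $\sum_k|\hat g(\xi+2\pi k)|^2\le|A(e^{-i\xi})|^4$.

Put $F_0=\hat g$ and $F_{j+1}(2\xi)=m(e^{-i\xi})F_j(\xi)$, so that $F_j\to\hat f_\tau$ pointwise. Let

$$e_j(e^{-i\xi})=\Big(\sum_k|(F_j-\hat g)(\xi+2\pi k)|^2\Big)^{1/2},\qquad b=|m-m_*||A|^2.$$

By Minkowski's inequality,

$$e_{j+1}(z)^2\le\sum\big(|m(w)|e_j(w)+b(w)\big)^2.$$

Since $|p(w)-1|\le C\sqrt\eta\,|1-w|^2$, we have $b(w)\le C\sqrt\eta\,\Delta+C\eta U|A(w)|^2$. Together with $|m|\le2\beta+C\eta$ and (A8), this gives

$$b(w)^2\le C\eta V,\qquad|m(w)|b(w)\le C\sqrt\eta\,V.$$

If $e_j\le B\sqrt\eta$, then (A10) yields

$$e_{j+1}^2\le B^2\eta(1-V/16)+C(B+1)\eta V\le B^2\eta,$$

provided that $B$ is a large enough constant. Since $e_0=0$, induction and Fatou's lemma give $\|f_\tau-g\|\le C\sqrt\eta$.

*Step 4: separation.* By Step 3 and the compact supports, $\hat f_\tau(\pi/7)=\hat g(\pi/7)+O(\sqrt\eta)$, and $\hat g(\pi/7)\ne0$. The value $m(e^{-i\pi/7})$ is a fixed nonzero multiple of $\eta$. On the cycle $\omega,\omega^2,\omega^4$ the mask equals $(1-\kappa)e^{i\tau}$. Hence, with a constant $a\ne0$,

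$$\hat f_\tau(2^k2\pi/7)=\eta\,(a+O(\sqrt\eta))(1-\kappa)^ke^{ik\tau},\qquad k\ge0,$$

where the error term does not depend on $k$.

Let $x=(1-\kappa)^2$ and $\kappa\le|\tau-\tau'|\le1$. Then

$$\sum_kx^k|e^{ik\tau}-e^{ik\tau'}|^2\ge\frac2{1-x}-\frac2{|1-xe^{i(\tau-\tau')}|}\ge\frac c\kappa.$$

Bessel's inequality on $[0,21]$ gives $\|f_\tau-f_{\tau'}\|\ge c\eta/\sqrt\kappa\ge c'\sqrt\eta$.

Let $\tau$ run through the multiples of $\kappa$ in $[0,\sqrt\eta]$. We obtain $M\ge c\Lambda^{1/4}$ vectors $P_Jf_\tau$ whose mutual distances are all of order $\sqrt\eta$. Multiply them by a common scalar so that the largest squared distance is a small multiple of $\sigma^2n^{-1}\ln M$. Fano's inequality gives $\rho\ge c\ln M$. $\square$

**Proof of Corollary 2.** A linear estimator with finite maximal risk on a cone must be unbiased on its span. The best one is the orthogonal projection, whose risk is $\sigma^2/n$ times the dimension of the span. The left side of (A1), with $k=1$, bounds this dimension by $CJ^d$.

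Conversely, choose a small closed complex ball in $D$, with real centre, on which $\vartheta<\lambda(t,t)<1$. The map $t\mapsto P_Jf_t$ is holomorphic there, so its values at real points have the same complex span as all its values.

Take a grid of mesh $a/\sqrt J$ in this ball. It has at least $c_aJ^d$ points. By Lemma 3(b,c), the Gram matrix of the normalized vectors $Q_{J-1}f_t$ has entries bounded by $Ce^{-cJ|t-t'|^2}+Ce^{-cJ}$. For a large constant $a$ and all large $J$ it is strictly diagonally dominant, and so has full rank. $\square$

**Proof of Corollary 3.** Formula (2) holds with a different mask in each factor. For fixed $g$, the $k$-th tensor powers of $P_J(f-g)$ therefore span at most $(k+1)\binom{k+N}N^{J+1}$ dimensions. Lemma 1 applies with $d=N(J+1)$ and $K=CJ$, and the proof of Theorem 1 gives $\rho\le CJ\ln2J$.

For the lower bound, use the masks $\sqrt2(\cos\phi_j,\sin\phi_j)$ on the first $J$ levels, with $\phi\in[0,1]^J$, and the Haar mask afterwards. This gives unit vectors with inner products $\prod\cos(\phi_j-\phi_j')\le e^{-|\phi-\phi'|^2/2}$. By comparison of volumes, the cube contains $(cJ)^{J/2}$ points at mutual distance at least 1. Fano's inequality gives $\rho\ge cJ\ln J$. $\square$

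## APPENDIX B: FURTHER PROBLEMS

**B1.** *The real constant.* Theorem 2 leaves a gap between $d-1$ and $2d$. We expect $d-1$ to be the correct value for $d\ge2$, but have not proved it.

**B2.** *Continuous curves.* The bound $N\ge21$ comes from our construction. The least admissible $N$, and the exact constant for continuous solutions, are not determined here.

**B3.** *Computation.* The constraint set of $\tilde f$ is in general not convex. The constant in Theorem 2 is attained by a mixture over a net, and we have not shown that least squares attains it. No efficient algorithm is claimed for either estimator.
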